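# Memory and Matrix Reads in the Assignment Problem with Changing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic Hungarian algorithm repairs an optimal $n\times n$ assignment after $k$ cost changes in $O(kn^2)$ time, storing only a matching and its dual variables between changes. We study how far it can be improved by algorithms that read the cost matrix in place and carry $r$ bits from one repair to the next. Here $n\le r\le\gamma n^2$ for a small constant $\gamma$, and costs are polynomially bounded integers.

We prove two unconditional lower bounds, both amortized and valid for randomized algorithms. An algorithm that returns optimal dual variables must read $\Omega(n^3/r)$ entries per change of a single cost. An algorithm that returns only the matching must read $\Omega(n^2\sqrt{k/r})$ entries per batch of $k\le n^2/r$ such changes.

Conversely, $O(n^3\log^2 n/r)$ reads suffice to repair the matching and the duals after any $k\le n$ changes of rows, columns or entries. Refreshing the stored bits takes a further $O(n\log n)$ amortized reads per change. These upper bounds count reads, not computation.

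## 1 Introduction

The assignment problem asks for a least-cost perfect matching of $n$ workers to $n$ jobs. Mills-Tettey, Stentz and Dias [13] consider the case in which the costs change after a solution has been found. Their dynamic Hungarian algorithm restores optimality in $O(n^2)$ time for each changed row, column or entry. Apart from the cost matrix, it remembers only the matching and the dual variables.

It is natural to ask whether one changed entry really requires another look at most of the matrix, and how much would be saved by remembering more. This paper answers both questions, up to logarithmic factors, for algorithms that read the matrix in place and return dual variables. Suppose that costs are polynomially bounded integers and that $r$ bits are remembered, where $n\le r\le \gamma n^2$. Then a repair needs $\Omega(n^3/r)$ reads, even if only one entry changes (Theorem 1). If computation is free, $O(n^3\log^2n/r)$ reads suffice, even if $n$ rows and columns change at once (Theorem 3).

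In particular, the $O(n^2)$ time of [13] for one change is optimal to within a factor $O(\log n)$ among algorithms that remember $O(n)$ words and return duals. For a single repair after preprocessing, nearly all of that factor can be saved in reads: a polynomial-time method with $O(n)$ words makes $O(n^2\log\log n/\log n)$ reads (Theorem 4).

Giving up the duals does not make the problem easy. We construct matrices on which every changed entry forces the optimal matching onto many entries that are hard to locate (Theorem 2). As a result, any algorithm with $O(n)$ words of memory needs $\Omega(n^{3/2}/\sqrt{\log n})$ amortized reads per changed entry, even if it knows the changes in advance.

## 2 Background

### 2.1 Terminology and Notation

A cost matrix $C=(c_{ij})$ has entries in $\{0,\dots,W\}$, and $\operatorname{opt}(C)$ is the least cost of a perfect matching. A *position* is a pair $e=(i,j)$. For dual variables $y=(\alpha,\beta)\in\mathbb R^{2n}$, we write

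$$y(e)=\alpha_i+\beta_j,\qquad \operatorname{val}(y)=\sum_i\alpha_i+\sum_j\beta_j .$$

The vector $y$ is *feasible* if $y(e)\le c_e$ for every $e$. In that case $\operatorname{val}(y)\le\operatorname{opt}(C)$, and $y$ is *optimal* if equality holds. Optimal duals exist, and they satisfy $y(e)=c_e$ on every edge of every optimal matching.

A *change* replaces one row, one column or one entry. A *batch* consists of at most $n$ changes. We write $[m]=\{1,\dots,m\}$, take $\log$ to base 2, and fix $\gamma=1/32000$. A word has $O(\log n)$ bits.

### 2.2 Dynamic Hungarian Algorithm

For each change, the algorithm of [13] removes at most one edge from the matching and resets at most one dual variable. It then runs one Hungarian stage for each removed edge. A stage grows a tree of alternating paths and may scan the entire matrix. The algorithm ends with an optimal matching and optimal duals, which are the input to the next repair. It generalizes the incremental algorithm of Toroslu and Üçoluk [14].

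### 2.3 Related Work

#### 2.3.1 Lower bounds for dynamic matching.

Abboud and Vassilevska Williams [1] derived nearly quadratic lower bounds for dynamic weighted matching from the hypothesis that all-pairs shortest paths needs nearly cubic time. A truly subcubic algorithm for that problem has since been announced [2], so bounds that need no hypothesis are of particular interest. Ko [11] proves unconditional bounds for dynamic weighted matching in the general cell-probe model. Choudhary, Kumar and Saggi [5] prove space bounds for matching oracles. In our model, the matrix is available in a fixed form and the additional memory is limited.

#### 2.3.2 Systematic data structures.

A data structure that leaves its input in place and stores $r$ bits on the side is called *systematic*. Larsen and Williams [12] showed that such a structure can multiply a Boolean matrix by a vector with a subquadratic number of reads, by remembering all-zero submatrices.

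The work closest to ours is that of Chakraborty, Kamma and Larsen [4]. They proved that this Boolean problem needs $\Omega(n^3/r)$ reads, and matched the bound up to logarithmic factors for $r$ near $n^{3/2}$. We borrow their device of hiding one entry in each block of the matrix. Theorem 1 adapts it by making the duals reveal the hidden data. Theorem 2 needs a different construction, because neither a query vector nor a dual vector is available to carry information. Theorem 3 reaches the same trade-off for a weighted optimization problem, where an entry is no longer settled by covering it once with a submatrix.

#### 2.3.3 Cutting planes and stable committees.

Blikstad et al. [3] used cutting planes on the dual program to solve weighted bipartite matching with nearly linear communication. Lemma 2 is a version of their method. Jiang, Munagala and Wang [10] proved that every election has an approximately stable committee. Lemma 3 is their theorem for rankings, and we include its short proof. Our upper bound combines these two tools: matrix positions act as voters, and entire cutting-plane runs act as candidates. Theorem 4 also uses landmark lower bounds [8] and lazy evaluation of edges [6].

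## 3 The Assignment Problem with Changing Costs and Bounded Memory

An *$r$-bit repair algorithm* holds a state in $\{0,1\}^r$. Its first state is computed from the initial matrix at no charge. When a batch arrives, the algorithm is told the changed positions, with their old and new costs. It may then *read* other entries of the matrix, adaptively. Finally it outputs an optimal matching and its next state. It is *certifying* if it also outputs optimal duals.

The algorithm cannot write to the matrix. Computation and working memory within a repair are unrestricted, so a lower bound on reads is also a lower bound on time. A randomized algorithm has free access to one random string throughout. On every input sequence, each of its outputs must be correct with probability at least $2/3$.

### 3.1 Hard instances

In Figs. 1 and 2, a *node* $v$ owns one row and one column. Its *loop* is the position $(v,v)$, and an *arc* $v\to v'$ is the position $(v,v')$. Each matrix is padded to size $n$ with nodes that have only loops.

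In the first instance, a change leaves the matching optimal, but any optimal duals disclose $m$ hidden bits.

> **Dual-Revealing Instance** (parameters $m,g,b$)
>
> 1. Create nodes $u_1,\dots,u_m$. For each $a\in[g]$, create nodes $s_a,t_a$ and two lists $A_a,B_a$ of $b$ nodes each.
> 2. Add arcs from $s_a$ to all of $A_a$, and from all of $B_a$ to $t_a$.
> 3. For each $(a,j)\in[g]\times[m]$, choose $X_{aj}\in\{0,1\}$ and $P_{aj}\in[b]$, all uniformly and independently.
>    - If $X_{aj}=1$, add the arc $A_a[P_{aj}]\to u_j$.
>    - If $X_{aj}=0$, add the arc $u_j\to B_a[P_{aj}]$.
> 4. Loops and arcs cost 1. Every other entry costs 2.
>
> **Change $a$:** lower the entry $(t_a,s_a)$ to 0. It is restored before change $a+1$.

Figure 1: The hard instance for certifying algorithms

In the second instance, each batch shifts the set of available jobs by one station. Convex costs force every worker to shift too, through an entry that has not been used before.

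> **Shifting Instance** (parameters $N,\kappa,w$)
>
> 1. For each $l\in[\kappa]$, create *worker* rows $(x,l)$ for $x\in[N]$, *blocker* rows $(a,l)$ for $a\in[N]$, and *job* columns $(z,l)$ for $z\in[2N]$. We call $x$ and $z$ *stations*.
> 2. Create sets $A_1,\dots,A_N$ and $B_1,\dots,B_{2N}$ of $\kappa w$ nodes each. Split each $A_x$ into $\kappa$ strips of $w$ nodes.
> 3. Give cost 0 to all loops, to the entries from workers at station $x$ to $A_x$, and to the entries from $B_z$ to jobs at station $z$. For each $x$, add $\kappa$ fixed disjoint arcs of cost 0 from $A_x$ to $B_x$.
> 4. For $x,a\in[N]$ and $l\in[\kappa]$, *block* $(x,a,l)$ consists of the $\kappa w^2$ positions from strip $l$ of $A_x$ to $B_{x+a}$. Choose one *hidden arc* of cost $a^2$ in each block. The choices are uniform, conditioned on the $\kappa$ arcs of each pair $(x,a)$ having distinct heads.
> 5. The entry from blocker $(a,l)$ to job $(N+a,l)$ costs $n^3$. Every other entry is *forbidden* and costs $n^4$.
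>
> **Batch $a$:** for each $l$, lower the entry from blocker $(a,l)$ to job $(a,l)$ to 0. The batches accumulate.

Figure 2: The hard instance for algorithms that return only a matching

### 3.2 An algorithm with few reads

Every feasible dual vector gives a lower bound on all $n^2$ costs. Stored lower bounds can therefore replace reads. We apply this observation to the routine in Fig. 3, which solves the problem from scratch. Positions are ordered lexicographically, and the symbol $\infty$ comes after all of them.

> **Cut**
>
> **Input:** A cost matrix $C$.
>
> **Output:** A *trace* $\pi=(e_1,\dots,e_J)$, where $J=\lceil5n\ln(4n(2W+1))\rceil$.
>
> 1. Set $K_1=[-W-1,W]^{2n}$.
> 2. For $\tau=1,\dots,J$, let $y_\tau$ be the centroid of $K_\tau$.
>    - (a) If $y_\tau$ is infeasible, let $e_\tau$ be the first position with $y_\tau(e_\tau)>c_{e_\tau}$. Set $K_{\tau+1}=\{y\in K_\tau: y(e_\tau)\le y_\tau(e_\tau)\}$.
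>    - (b) Otherwise, set $e_\tau=\infty$ and $K_{\tau+1}=\{y\in K_\tau:\operatorname{val}(y)\ge\operatorname{val}(y_\tau)\}$.

Figure 3: The cutting-plane routine

The trace has only $O(J\log n)$ bits, yet it determines all the vectors $y_\tau$. Since $e_\tau$ is the *first* violated position, the trace certifies the lower bounds

$$\ell_\pi(e):=\max\{y_\tau(e): e<e_\tau\}\le c_e. \tag{1}$$

Here and below, an empty maximum is $-\infty$.

The repair algorithm stores a few traces of matrices that might arise in the future, and takes $L(e)$ to be the best lower bound that they give. It then proceeds as in Fig. 4. Section 5 shows how to choose the traces so that they serve for every possible batch.

> **Repair**
>
> **Input:** A batch, and bounds $L(e)\le c_e$ for the positions that it does not touch.
>
> **Output:** An optimal matching and optimal duals.
>
> 1. Run **Cut** on the current matrix. To find $e_\tau$, take the positions $e$ in order until one is violated.
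>    - (a) If $c_e$ came with the batch or has already been read, compare it with $y_\tau(e)$.
>    - (b) Otherwise, if $y_\tau(e)\le L(e)$, skip $e$.
>    - (c) Otherwise, read $c_e$ and compare it with $y_\tau(e)$.
> 2. Compute the output as in Lemma 2.

Figure 4: The repair algorithm

## 4 Example

Take the shifting instance with $N=2$ and $\kappa=1$. It has two workers, two blockers and four jobs. Initially the blockers occupy jobs 3 and 4, and the workers are routed to jobs 1 and 2.

The first change moves blocker 1 to job 1, which leaves jobs 2 and 3 for the workers. Routing worker 1 to job 3 and leaving worker 2 in place would cost $4+0$. Moving each worker by one station costs $1+1$. The optimal matching therefore uses the hidden arcs from $A_1$ to $B_2$ and from $A_2$ to $B_3$. The second change leaves jobs 3 and 4, and forces the hidden arcs from $A_1$ to $B_3$ and from $A_2$ to $B_4$.

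In general, $N$ changed entries expose $N^2$ hidden arcs, whose blocks fill a constant fraction of the matrix. If $N^2$ is a sufficiently large multiple of $r$, the state is of little help in finding them. This gives about $n^2/\sqrt r$ reads per change.

## 5 Proofs

Both lower bounds use the following lemma. Its proof is a standard union bound over the possible states.

**Lemma 1.** *Consider $Q$ blocks of $b$ cells each. Let $P$ be uniform on a set $G\subseteq[b]^Q$ with $|G|\ge2^{-\delta}b^Q$. A deterministic procedure receives a string $\sigma(P)\in\{0,1\}^r$ and adaptively makes tests of the form "is $P_q=p$?". Let $T$ be the number of tests, and let $F$ be the number of blocks in which a test succeeds. Then*

$$\mathbb E F\le r+\delta+5\,\mathbb ET/b .$$

**Proof.** We may assume that no test is repeated and that no block is tested after a success. Call a test *early* if fewer than $b/2$ tests precede it in its block. Let $F'$ count the successful early tests. Then $F-F'\le2T/b$.

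Each string $s$ defines a finite decision tree, which we stop at any history that never occurs with that string. Run this tree on a uniform element of $[b]^Q$. Given the history, an early test succeeds with probability at most $2/b$. Hence the running value of

$$M_s=2^{F'}(1+2/b)^{-T}$$

is a supermartingale, and its final value has expectation at most 1.

Now let $P$ be uniform on $G$. Since $M_{\sigma(P)}\le\sum_sM_s$, we have $\mathbb E M_{\sigma(P)}\le2^{r+\delta}$. Jensen's inequality gives

$$\mathbb EF'\le r+\delta+\log(1+2/b)\,\mathbb ET\le r+\delta+3\,\mathbb ET/b .$$

Adding the bound on $F-F'$ completes the proof. ∎

**Theorem 1.** *Let $n\le r\le\gamma n^2$. For every certifying $r$-bit repair algorithm, there are arbitrarily long inputs, with costs in $\{0,1,2\}$ and one changed entry per batch, on which it makes $\Omega(n^3/r)$ expected reads per batch. The bound also holds for a single repair from the initial state.*

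**Proof.** Use Fig. 1 with

$$m=\lfloor n/2\rfloor,\qquad g=\lceil8r/m\rceil,\qquad b=\lfloor n/(8g)\rfloor .$$

Then $g\le25r/n\le n/8$, so $b\ge1$ and $gb\ge n/16$. The number of nodes is $m+2g+2gb\le n$.

*The duals reveal $X$.* Consider the matrix after change $a$. A cycle of a permutation can be cheaper than the loops on its nodes only if it consists of $(t_a,s_a)$ and a path of arcs from $s_a$ to $t_a$. Such a path would pass through some $u_j$ with both $X_{aj}=1$ and $X_{aj}=0$. The identity is therefore still optimal, and optimal duals satisfy $\alpha_v+\beta_v=1$ at every node.

Feasibility now gives $\beta_{v'}\le\beta_v$ for every arc $v\to v'$ of cost 1. It also gives $\beta_{s_a}\le\beta_{t_a}-1$. Consequently,

$$X_{aj}=1\ \Rightarrow\ \beta_{u_j}\le\beta_{s_a},\qquad X_{aj}=0\ \Rightarrow\ \beta_{u_j}\ge\beta_{t_a}>\beta_{s_a}.$$

The output thus yields a guess $Y_a$ that equals $(X_{a1},\dots,X_{am})$ with probability at least $2/3$.

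*Many cells must be found.* A *round* makes and restores each of the $g$ changes. Let $\sigma$ be the state at the start of a round, $\omega$ the random string, and $T$ the number of reads in the round. Cell $p$ of block $(a,j)$ consists of the two positions $(A_a[p],u_j)$ and $(u_j,B_a[p])$. Let $F$ count the blocks $(a,j)$ in which a position of cell $P_{aj}$ is read during the round.

Given $P$, $\omega$ and $\sigma$, the round is a decision tree that asks for $F$ bits of $X$. Its answer sequences form a prefix-free code. Hence the entropy of $Y=(Y_1,\dots,Y_g)$ satisfies $H(Y\mid P,\omega)\le r+\mathbb EF$. Applying Fano's inequality to each $Y_a$, we obtain

$$gm=H(X\mid P,\omega)\le r+\mathbb EF+g(1+m/3). \tag{2}$$

*Finding them is expensive.* Fix $X$ and $\omega$. Then $\sigma$ is a function of $P$, and each read can be answered with at most one test. Lemma 1 with $\delta=0$, averaged over $X$ and $\omega$, gives $\mathbb EF\le r+5\,\mathbb ET/b$. Combining this with (2), $m\ge6$ and $gm\ge8r$, we get

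$$5\,\mathbb ET/b\ge gm/2-2r\ge gm/4 .$$

So every round takes at least $gmb/20=\Omega(n^2)$ expected reads. A round has $2g=O(r/n)$ batches, and rounds can be repeated any number of times. Some choice of $(X,P)$ attains the average.

For a single repair, run each of the $g$ changes separately from the initial state, and apply the same argument to the $g$ runs together. ∎

**Theorem 2.** *Let $n\le r\le\gamma n^2$ and $1\le k\le n^2/r$. For every $r$-bit repair algorithm, certifying or not, there are arbitrarily long inputs, with costs at most $n^4$ and at most $k$ changed entries per batch, on which it makes $\Omega(n^2\sqrt{k/r})$ expected reads per batch. The sequence of changes depends only on $n$, $r$ and $k$.*

**Proof.** Use Fig. 2 with

$$\kappa=\min\{k,\lfloor\gamma n^2/r\rfloor\},\qquad N=\lceil\sqrt{5r/\kappa}\,\rceil,\qquad w=\lfloor n/(4N\kappa)\rfloor .$$

Then $\kappa\ge\gamma k/2$ and $N\kappa\le2\sqrt{5r\kappa}\le n/40$. It follows that $w\ge10$ and $N\kappa w\ge n/8$. The instance has $2N\kappa+3N\kappa w\le n$ rows, and as many columns. It has $Q=N^2\kappa\ge5r$ blocks, each with $b=\kappa w^2\ge100$ cells.

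*The optimal matchings.* We claim that after batch $a$, every optimal matching avoids forbidden entries and uses the hidden arcs of all $N\kappa$ blocks $(x,a,l)$.

Consider first the following matching. Blocker $(a',l)$ takes job $(a',l)$ if $a'\le a$, and job $(N+a',l)$ otherwise. If $v\to v'$ is the hidden arc of block $(x,a,l)$, then worker $(x,l)$ takes column $v$, row $v$ takes column $v'$, and row $v'$ takes job $(x+a,l)$. All other nodes take their loops. These hidden arcs are disjoint, so this is a perfect matching. Its cost is

$$(N-a)\kappa n^3+N\kappa a^2. \tag{3}$$

The second term is less than $n^3$, and the total is less than $n^4$. An optimal matching therefore uses no forbidden entry. The blockers with $a'>a$ then pay the first term of (3), and no other blocker can pay $n^3$. So the blockers are placed as above, and the remaining jobs are those at stations $a+1,\dots,a+N$.

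A worker at station $x$ must take a column $v\in A_x$. Row $v$ must then take an arc to some $v'\in B_z$, at cost $(z-x)^2$, and row $v'$ must take a job at station $z$. This defines a bijection from the workers to the remaining jobs. The $N\kappa$ displacements $z-x$ have mean $a$, so their squares sum to at least $N\kappa a^2$. Equality holds only if every displacement is $a$, and by (3) equality must hold. There are exactly $\kappa$ arcs from $A_x$ to $B_{x+a}$, so all of them are used. This proves the claim.

*Counting reads.* Let $T$ be the number of reads during batches $1,\dots,N$. Entries outside the blocks do not depend on the random choices, and a read inside a block is a test in the sense of Lemma 1.

We add some tests. After output $a$, in each block $(x,a,l)$ that meets the output matching, we test one cell of that matching. This adds at most $Q$ tests in all. By the claim, a correct output makes these tests succeed in all $N\kappa$ blocks. Hence $\mathbb EF\ge2Q/3$.

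If the hidden arcs were chosen independently, each would avoid the earlier heads of its pair $(x,a)$ with probability at least $1-1/w\ge0.9$. We may therefore take $\delta=Q/6\ge Q\log(10/9)$. Apply Lemma 1 for each random string and average:

$$\frac{2Q}3\le r+\frac Q6+\frac{5(\mathbb ET+Q)}b\le\frac Q5+\frac Q6+\frac Q{20}+\frac{5\,\mathbb ET}b .$$

Thus $\mathbb ET\ge bQ/20=(N\kappa w)^2/20=\Omega(n^2)$.

Another $N$ batches undo the changes. The argument then applies again, since it allows any $r$-bit starting state. The expected number of reads per batch is $\Omega(n^2/N)=\Omega(n^2\sqrt{k/r})$, and some choice of hidden arcs attains the average. ∎

We now turn to the upper bounds.

**Lemma 2.** *The trace of $C$, together with the costs at the positions that it lists, determines an optimal matching and optimal duals for $C$.*

**Proof.** Let $C^+$ agree with $C$ at the listed positions and equal $W$ elsewhere. Then $C^+\ge C$.

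The matrix $C^+$ has optimal duals $y^*\in[-W,W]^{2n}$. Indeed, if row $i$ is matched to column $j$, then $\beta_{j'}-\beta_j\le c^+_{ij'}-c^+_{ij}\le W$ for every $j'$. Shifting $\alpha$ and $\beta$ in opposite directions so that $\min_j\beta_j=0$ gives $\beta_j\in[0,W]$ and $\alpha_i\in[-W,W]$.

The cube $y^*-[0,1/(4n)]^{2n}$ lies in $K_1$. Its points are feasible for $C^+$, so step 2(a) never removes them. Their values are at least $\operatorname{opt}(C^+)-1/2$.

Grünbaum's theorem [9] says that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)<2/3$ of its volume. Therefore

$$\operatorname{vol}K_{J+1}\le(2/3)^J(2W+1)^{2n}<(4n)^{-2n}.$$

Some point of the cube must then be removed by step 2(b). At that step $y_\tau$ is feasible for $C$, and

$$\operatorname{opt}(C^+)-\tfrac12<\operatorname{val}(y_\tau)\le\operatorname{opt}(C)\le\operatorname{opt}(C^+).$$

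Both optima are integers, so they are equal. Any optimal matching for $C^+$ is therefore optimal for $C$.

To obtain duals, take the feasible iterate $(\alpha,\beta)$ of greatest value. For $\theta\in[0,1)$, replace $\alpha_i$ by $\lfloor\alpha_i+\theta\rfloor$ and $\beta_j$ by $\lceil\beta_j-\theta\rceil$. The result is feasible because the costs are integers. Its value, averaged over $\theta$, is unchanged. For some $\theta$ the value is thus an integer greater than $\operatorname{opt}(C)-1/2$, and these duals are optimal. ∎

**Lemma 3** (Jiang, Munagala and Wang [10])**.** *Let $\mathcal F$ be a finite nonempty family of functions from a finite set $Z$ to a totally ordered set, and let $S>0$. There is a subfamily of at most $S$ functions whose pointwise maximum $L$ satisfies*

$$|\{e\in Z:f(e)>L(e)\}|\le24|Z|/S\qquad\text{for every }f\in\mathcal F .$$

*If $\mathcal F$ is listed explicitly, such a subfamily can be found in polynomial time, with 48 in place of 24.*

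**Proof.** Fix $Z'\subseteq Z$ and an integer $q\ge0$. Among $q+1$ independent samples from any distribution on $\mathcal F$, the first is the strict maximum at $e$ with probability at most $1/(q+1)$. By the minimax theorem, there is a random $q$-tuple $R$, with pointwise maximum $L_R$, such that

$$\mathbb E\,|\{e\in Z':f(e)>L_R(e)\}|\le|Z'|/(q+1)\qquad\text{for every }f\in\mathcal F. \tag{4}$$

Let $\mu(e)$ be a median of $L_R(e)$. By (4), each $f$ exceeds $\mu$ at no more than $2|Z'|/(q+1)$ points of $Z'$. Some outcome of $R$ has $L_R\ge\mu$ on at least half of $Z'$. Select that tuple, and call those points *served*.

For $i=0,1,\dots$, apply this step to the unserved points with $q=\lfloor(S/3)(2/3)^i\rfloor$, until none remain. At most $S$ functions are selected. The number of points where a given $f$ exceeds their maximum is at most

$$\sum_{i\ge0}\frac{2\cdot2^{-i}|Z|}{(S/3)(2/3)^i}=\frac{24|Z|}S .$$

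For the last assertion, we may assume that $S<|\mathcal F|$. Against a given distribution on $\mathcal F$, the method of conditional expectations finds a tuple that does at least as well as $q$ independent samples. Use these tuples as responses to the multiplicative weights method on $\mathcal F$. For payoffs in $[0,1]$, that method has average regret at most $\varepsilon$ after $O(\varepsilon^{-2}\log(2|\mathcal F|))$ rounds [7]. With $\varepsilon=1/(q+1)$, the uniform distribution on the responses satisfies (4) with its right side doubled. ∎

**Theorem 3.** *For $1\le r\le n^2$, there is a deterministic certifying $r$-bit repair algorithm that produces its output after*

$$O\big(n^3\log n\,\log(nW)/r\big)$$

*reads, for every batch of at most $n$ changes. Computing its next state takes a further $O(n\log n)$ amortized reads per change. No bound on computation is asserted.*

**Proof.** *Summaries.* A *mask* is a union of at most $2n$ rows, columns and single positions. Let $Z$ be a set of positions with known costs $c_e$. A *record* for $Z$ is a pair $(D,\pi)$, where $D$ is a mask and $\pi$ is the trace of some cost matrix that has these costs on $Z\setminus D$. A record takes $\lambda=O(n\log n\log(nW))$ bits. It defines a function on $Z$:

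$$f_{D,\pi}(e)=\begin{cases}\ell_\pi(e),&e\notin D,\\-\infty,&e\in D.\end{cases}$$

By (1), $f_{D,\pi}(e)\le c_e$ for every record and every $e\in Z$.

Apply Lemma 3 to the family of all these functions. We call the selected records an *$S$-summary* of $Z$. The summary determines lower bounds $L\le c$ on $Z$ with the following property:

> (∗) If a matrix has the summarized costs on $Z\setminus D$ for some mask $D$, and its trace is $\pi$, then $\ell_\pi(e)>L(e)$ for at most $24|Z|/S$ positions $e\in Z\setminus D$.

*The state.* At the start, and at each *rebuild*, we store an $S$-summary of all $n^2$ positions. The state also lists the locations of the $u<n$ changes made since then.

The binary expansion of $u$ divides these changes into consecutive intervals whose lengths are decreasing powers of two. For an interval $I$ of length $2^h$, let $Z_I$ be the set of positions that its changes touch, so $|Z_I|\le n2^h$. We store an $S_h$-summary of $Z_I$, where $S_h=S\sqrt{2^h/n}$. It is built at the end of the first batch after which $I$ appears in the division.

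Since $\sum_{2^h<n}\sqrt{2^h/n}<4$, the state holds at most $5S$ records. If $r$ is at least a suitable constant times $\lambda$, the state fits in $r$ bits with $S=\Theta(r/\lambda)$. For smaller $r$, we store nothing and read the whole matrix, which meets the stated bound.

*A repair.* Consider a position that the current batch does not touch. Assign it to the interval containing its last change, or to the full summary if it has not changed since the rebuild. Its cost is the same as when that summary was built. Take $L(e)$ from that summary and run Fig. 4.

A skipped position is not violated. The run therefore produces the true trace $\pi$ of the current matrix, and learns the costs at the listed positions. By Lemma 2, the output is correct.

A position $e$ read at step $\tau$ either equals $e_\tau$ or precedes it. In the second case,

$$\ell_\pi(e)\ge y_\tau(e)>L(e).$$

The positions assigned to an interval $I$ form the set $Z_I\setminus D$, where $D$ is the union of all changes after $I$, including the current batch. There are fewer than $2n$ such changes, so $D$ is a mask. The same reasoning applies to the full summary. By (∗), the number of reads is at most

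$$J+\frac{24n^2}S+\sum_{2^h<n}\frac{24n2^h}{S_h}\le J+\frac{120n^2}S=O\!\left(\frac{n^3\log n\log(nW)}r\right).$$

*The next state.* If the batch brings $u$ to $n$ or more, we rebuild, using $n^2\le nu$ reads. Otherwise we build the summaries of the new intervals. Each interval is built at most once and costs at most $n$ reads for each of its changes. Between rebuilds, a change belongs to $O(\log n)$ intervals. This gives the amortized bound. ∎

For polynomially bounded costs, take $r=\Theta((n\log n)^{3/2})$ and charge also for reading and writing the state. Theorem 3 then maintains an optimal assignment with $O(n^{3/2}\sqrt{\log n}+kn\log n)$ amortized word accesses per batch of $k$ changes. Hence no nearly quadratic lower bound per change holds in the cell-probe model when memory is unrestricted.

For one repair after one change, we can use polynomial time and come closer to Theorem 1.

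**Theorem 4.** *Let $S$ be an integer with $2\le S\le\sqrt n$. Given $C$, an optimal matching and optimal duals, one can compute $O(nS\log S)$ further bits in polynomial time with the following property. After any one change, the old solution and these bits yield a new optimal matching and optimal duals, in polynomial time and with $O(n^2/S)$ reads.*

**Proof.** We treat a change of row $a$. Columns are symmetric and double the storage. A changed entry is treated as a changed row, at a cost of $n$ more reads.

*Reduction to shortest paths.* Relabel the columns so that the old matching is the identity. In the complete digraph on $[n]$, give arc $ij$ the length $c_{ij}-\alpha_i-\beta_j\ge0$, using the old costs. Let $d_a(i)$ be the distance from $i$ to $a$. Writing $c'_{aj}$ for the new costs, set

$$\beta'_j=\beta_j-d_a(j),\qquad\alpha'_i=\alpha_i+d_a(i)\quad(i\ne a),\qquad\alpha'_a=\min_j(c'_{aj}-\beta'_j).$$

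These duals are feasible by the triangle inequality. Match $a$ to a minimizing column $j$, and reassign rows along a shortest path from $j$ to $a$. Every matched entry then equals the sum of its duals, so the matching and the duals are optimal. It remains to find the shortest paths to $a$.

*Preprocessing.* To break ties, give the $h$-th arc the additional coordinate $2^h$, and compare lengths lexicographically. From now on, $\operatorname{len}$ and $d_a$ denote these pairs; their first coordinates are the quantities used above. Lengths are positive, and the shortest paths to $a$ form a unique tree $\mathcal T_a$. Every arc $ij\notin\mathcal T_a$ satisfies $d_a(i)-d_a(j)<\operatorname{len}(ij)$.

Let $f_a(ij)=+\infty$ on $\mathcal T_a$, and let $f_a(ij)=d_a(i)-d_a(j)$ elsewhere. Apply the polynomial-time form of Lemma 3 to $f_1,\dots,f_n$. Divide the columns into $S^2$ groups of size at most $2n/S^2$. For each selected tree, store its root and the group containing each node's parent. This takes $O(nS\log S)$ bits.

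*Repair.* For each selected tree and each node, obtain the old costs from that node to its stored group. This takes at most $2n^2/S$ reads. Call these arcs *known*. They contain every selected tree, so shortest-path computations on them recover those trees and the maximum $L$. Every unknown arc has $L(ij)<\operatorname{len}(ij)$.

Now run Dijkstra's algorithm backward from $a$. An arc $ij$ with $i$ unsettled and $j$ settled has key $d_a(j)+\operatorname{len}(ij)$ if it is known, and $d_a(j)+L(ij)$ otherwise. Repeatedly take an arc of least key, preferring known arcs in a tie. If it is known, settle $i$. Otherwise read it, which makes it known. Keys never exceed their true values, so nodes are settled correctly.

Suppose that an unknown arc $ij$ is taken. Let $i'j'$ be the first arc that enters the settled set on the shortest path from $i$ to $a$.

- If $i'j'$ is known, its key is $d_a(i')$, and the tie rule makes the key of $ij$ strictly smaller.
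- If $i'j'$ is unknown, its key is less than $d_a(i')$, and the key of $ij$ is no larger.

In both cases $d_a(j)+L(ij)<d_a(i')\le d_a(i)$, so $f_a(ij)>L(ij)$. By Lemma 3, there are at most $48n^2/S$ such arcs. ∎

For polynomially bounded costs and $S=\Theta(\log n/\log\log n)$, the whole state takes $O(n)$ words and the repair makes $O(n^2\log\log n/\log n)$ reads. With that memory, Theorem 1 requires $\Omega(n^2/\log n)$.

## 6 Conclusions

We have studied repair algorithms that read a matrix of polynomially bounded integer costs in place and remember $r$ bits, where $n\le r\le\gamma n^2$. If the algorithm returns dual variables, the product of memory and reads is $n^3$, up to a factor $O(\log^2n)$. This holds for a single repair after any $k\le n$ changes, and in the amortized sense for batches of $k\le n^2/r$ changes. The dynamic Hungarian algorithm lies at the low-memory end of this trade-off. To improve its time for one change by a polynomial factor, an algorithm must remember polynomially more, store the matrix differently, or stop returning duals.

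Without duals, Theorems 2 and 3 agree up to logarithmic factors for batches of about $n^2/r$ entries. For one entry at a time, they leave a gap between $n^2/\sqrt r$ and about $n^3/r$. We also do not know whether the bound of Theorem 3 can be attained with polynomial computation.
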